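# A LOWER BOUND ON THE NUMBER OF BLOCK OPERATIONS FOR SOLVING MATRIX POLYNOMIAL EQUATIONS IN MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernoulli-like algorithm of He, Meini, Rhee and Sohraby doubles the number of correct digits in the solution of an M/G/1 or G/M/1 type matrix equation of degree $n$ with $O(n)$ products and inversions of blocks. This count is shown to be optimal, up to a constant factor, among algorithms built from such operations, linear combinations and rank-one shifts. For fixed $n\ge2$ and $\epsilon\to0$, reaching error $\epsilon$ takes at least $(n-1-o(1))\log_2\log(1/\epsilon)$ block operations on a suitable chain, whose drift is fixed and whose block size is polynomial in $n\log\log(1/\epsilon)$. Linear combinations are free, and their coefficients may depend arbitrarily on the data. An iteration with $4n-2$ products per step shows that, in exact arithmetic, the constant $n-1$ cannot be raised beyond $4n-2$.

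**Key words.** matrix polynomial equations, Markov chains, doubling algorithms, lower bounds, degree bound, Monge–Ampère measure.

**AMS subject classifications.** 15A24, 60J22, 65Y20, 68Q17.

## 1. Introduction

We study how much work is needed to approximate the minimal nonnegative solution of

$$G=\sum_{i=0}^n A_iG^i,\qquad n\ge2. \tag{1.1}$$

The $m\times m$ blocks $A_i$ are nonnegative, and their sum is irreducible and stochastic. This equation governs Markov chains of M/G/1 type [19]. Its counterpart for chains of G/M/1 type [18] is

$$R=\sum_{i=0}^n R^iA_i. \tag{1.2}$$

In both cases we consider positive recurrent chains.

He, Meini, Rhee and Sohraby [14] solve these equations by repeatedly squaring the eigenvalues of a block companion pencil. Barring breakdown, their iteration converges quadratically. A displacement structure reduces each step to $O(n)$ products and inversions of blocks, together with FFTs, which are linear combinations of blocks. The shift of [13] shortens the iteration further. Other approaches include cyclic reduction [4], Newton's method [22] and fixed point iterations [5].

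The method of [14] thus spends $O(n\log\log(1/\epsilon))$ block operations to reach error $\epsilon$. It is natural to ask whether the two factors must multiply. One might hope to compress the $n+1$ coefficients once and then iterate on a few blocks, or to gain from an iteration of high order.

For scalar equations the second hope is justified. All Taylor coefficients of a polynomial of degree $n$ at a point, and the first $n+1$ coefficients of its reciprocal, cost $O(n)$ nonscalar operations [25, 7]. König's iteration of order $n+1$ therefore spends only $O(n/\log n)$ such operations per doubling of the accuracy near a simple root.

We prove that no such saving is possible for (1.1) and (1.2) in the following model. Forming $UY^{-1}V$ from three available blocks costs one unit. Linear combinations and shift matrices are free. Our results are these.

* For every $L\ge n$ there is a single chain, with $m=O(L^3)$ and a prescribed positive distribution of level increments, on which every computation of cost $L$ yields at most $O(L^32^{L/(n-1)})$ correct digits. The last constant depends on that distribution only (Theorem 2.1).
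* An iteration with data-independent scalars that has order $p$ on all positive recurrent chains with $m=6$ needs at least $(n-1)\log_2p$ block operations per step (Theorem 2.2).
* Order two is attained with $4n-2$ products per step (Theorem 5.2). On a class of chains with a uniform spectral gap, the worst-case cost is therefore $\Theta(n\log\log(1/\epsilon))$ once $\log(1/\epsilon)$ exceeds a constant times $n^4$ (Corollary 5.3).

The closest lower bounds that we know are those of Paterson [21] and Kung [15]; see also [2]. They show that a rational iteration of order $p$ for an irrational algebraic number needs at least $\log_2p$ multiplications or divisions per step. This bound does not grow with the degree of the equation. Strassen's degree bound [26] gives bounds of product form for exact computation, and it is one ingredient of our proof.

For noncommutative circuits, Raz [23] and Shastri and Willumsgaard [24] have recently obtained polynomial lower bounds from Nisan's rank measure [20]. Our separation of left and right variables resembles the one in [24]. Those results concern exact computation, without inverses, of polynomials whose coefficient matrices have exponential rank. The function that we use has approximations of rank $O(\log(1/\epsilon))$, so we need a different source for the factor $n-1$.

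The idea is as follows. We hide inside a Markov chain many triangular $2\times2$ equations, whose solutions contain the function $1/(1-b_1d-\dots-b_{n-1}d^{n-1})$. Block operations can divide by a function of $b$ or by a function of $d$, but cannot create a pole that couples the two. An accurate computation must therefore produce very large functions of $b$ along the whole boundary of a domain in $\mathbb C^{n-1}$. This growth forces a large algebraic degree, which Bézout's inequality converts into a count of operations.

The bounds concern block operations. They do not apply to methods that work on individual entries, such as those based on a Schur decomposition, or to computations that mix the blocks with their transposes. The exact constant between $n-1$ and $4n-2$ remains open.

Section 2 defines the model, states the lower bounds and constructs the chains. Section 3 contains the degree argument, and Section 4 completes the proofs. Section 5 gives the upper bound. Sections 6 and 7 treat (1.2) and shifts of higher rank. Appendix A states the published results that we use.

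## 2. The basic bounds for G

We write $\boldsymbol e$ for a vector of ones and $A(z)=\sum_i z^iA_i$. The letter $C$ denotes positive absolute constants, which may change from line to line.

Let $\mathcal V_0$ be the complex linear span of $I,A_0,\dots,A_n$ and of all matrices $\boldsymbol e\boldsymbol u^{\mathrm T}$, $\boldsymbol u\in\mathbb C^m$. A computation of length $L$ consists of *block operations*

$$X_j=U_jY_j^{-1}V_j,\qquad \mathcal V_j=\mathcal V_{j-1}+\mathbb CX_j,\qquad j=1,\dots,L, \tag{2.1}$$

where $U_j,Y_j,V_j\in\mathcal V_{j-1}$ and $Y_j$ is nonsingular. A matrix $X$ has *cost at most $L$* if $X\in\mathcal V_L$ for some computation. The coefficients of the linear combinations may be obtained in any way. In particular, scaling by norms, knowledge of eigenvalues, branching and stopping tests are all allowed at no charge.

The algorithm of [14], with or without its shift, is of this kind and uses $O(n)$ block operations per step. Indeed, the large matrix that it inverts differs from the identity only in its first block row and column, so the inversion reduces to that of one $m\times m$ Schur complement.

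The *scheme* of a computation is the list of the coefficients of $I$, the $A_i$ and the $X_j$ in the $3L+1$ linear combinations that define the operands and the output. The terms $\boldsymbol e\boldsymbol u^{\mathrm T}$ are not recorded. A scheme can be applied, without such terms, to any $n+1$ square matrices of equal size. We say that it *runs* on them if all its pivots $Y_j$ are nonsingular. A scheme can always be lengthened by trivial operations.

Fix positive numbers $a_0,\dots,a_n$ with sum one, and put

$$a=\min_i a_i,\qquad \nu=n-1,\qquad \Lambda(L)=L^2\bigl(L+\log(1/a)\bigr)\,2^{L/\nu}.$$

We call the blocks *admissible* if they have positive entries and $A_i\boldsymbol e=a_i\boldsymbol e$ for all $i$. In Sections 2–4 we assume $\sum_i ia_i<1$, which is the condition for positive recurrence in the M/G/1 case.

**THEOREM 2.1.** *For all $L\ge n\ge2$ there are admissible blocks of size $m\le CL^3$ such that every matrix $X$ of cost at most $L$ satisfies*

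$$\|X-G\|_\infty\ge\exp\bigl(-C\Lambda(L)\bigr).$$

Some polynomial growth of $m$ is necessary here. The matrix $G$ belongs to the algebra generated by the $A_i$, and fewer than $m^2$ products give a basis of that algebra. If the scheme is fixed in advance, a constant block size suffices.

**THEOREM 2.2.** *Let $p>1$, and let $\theta_1,\theta_2,\dots$ be fixed schemes, where $\theta_k$ has length at most $c_0+ck$. Suppose that, for each choice of admissible $6\times6$ blocks and all sufficiently large $k$, a computation with scheme $\theta_k$ produces a matrix $G_k$, and that*

$$\limsup_{k\to\infty}\|G_k-G\|_\infty^{1/p^k}<1 .$$

*Then $c\ge(n-1)\log_2p$.*

Both proofs use the following test equations. Put $\eta=a/8$. Let $\mathcal Q$ be the cube of points $\zeta=(b,d)\in\mathbb C^\nu\times\mathbb C$ whose $2n$ real coordinates lie in $[-\eta/2,\eta/2]$. For any $(b,d)\in\mathbb C^n$ define

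$$\hat A_0=\begin{bmatrix}0&\eta\\0&d\end{bmatrix},\qquad \hat A_1=0,\qquad \hat A_{j+1}=\begin{bmatrix}b_j&0\\0&0\end{bmatrix}\quad(1\le j\le\nu), \tag{2.2}$$

and

$$p_b(z)=1-\sum_{j=1}^{\nu}b_jz^j .$$

On $\mathcal Q$ we have $|1-p_b(d)|\le\nu\eta^2\le1/8$.

Recall that $G$ is the limit of the iteration

$$G^{(0)}=0,\qquad G^{(k+1)}=\sum_i A_i\bigl(G^{(k)}\bigr)^i. \tag{2.3}$$

Applied to (2.2), this iteration gives, for $k\ge1$, matrices with first column zero and second column $(g_k,d)^{\mathrm T}$, where $g_{k+1}=\eta+(1-p_b(d))g_k$. On $\mathcal Q$ it therefore converges to

$$\hat G=\begin{bmatrix}0&\eta/p_b(d)\\0&d\end{bmatrix}.$$

If a scheme runs on (2.2) with output $\hat X$, we say that it runs at $(b,d)$, and we define its *residual* by

$$r(b,d)=1-p_b(d)\,\hat X_{12}/\eta. \tag{2.4}$$

This definition also applies outside $\mathcal Q$. In particular, $r(b,d)=1$ at every point where the scheme runs and $p_b(d)=0$.

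**LEMMA 2.3.** *Given $\zeta_1,\dots,\zeta_N\in\mathcal Q$, there are admissible blocks of size $m=6N$ with the following property. If a computation on these blocks has output $X$, then its scheme runs at every $\zeta_l$, and*

$$|r(\zeta_l)|\le(2/\eta)\,\|X-G\|_\infty .$$

*Proof.* Let $\omega$ be a primitive cube root of unity, and put $\boldsymbol f=(1,\omega,\omega^2)^{\mathrm T}/\sqrt3$. Then $\boldsymbol f^*\boldsymbol f=1$ and $\boldsymbol f^*\bar{\boldsymbol f}=\boldsymbol f^*\boldsymbol e=0$. With $J_k$ the $k\times k$ matrix of ones, set

$$A_i=\bigoplus_{l=1}^N\Bigl(2\operatorname{Re}\bigl(\hat A_i(\zeta_l)\otimes\boldsymbol f\boldsymbol f^*\bigr)+\frac{a_i}{12}J_6\Bigr)+\frac{a_i}{2m}J_m. \tag{2.5}$$

The first term in parentheses has zero row sums, and its entries have modulus at most $2\eta/3\le a_i/12$. Hence the blocks are admissible.

Fix $l$. Let $W$ be the $2\times m$ matrix that equals $I_2\otimes\boldsymbol f^*$ in the $l$th group of six columns and vanishes elsewhere. Then

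$$WW^*=I_2,\qquad W\boldsymbol e=0,\qquad WA_i=\hat A_i(\zeta_l)W .$$

Relations of the form $WY=\hat YW$ are preserved by linear combinations and products. They are also preserved by inversion: if $Y$ is nonsingular, then $\hat YW$ has rank two, so $\hat Y$ is nonsingular. Thus the scheme runs at $\zeta_l$, and $WX=\hat XW$. By (2.3), also $WG=\hat GW$.

It follows that $\hat X-\hat G=W(X-G)W^*$. Each row of $W$ has $1$-norm $\sqrt3$ and maximum norm $1/\sqrt3$, so $|\hat X_{12}-\hat G_{12}|\le\|X-G\|_\infty$. Finally, $r=p_b(d)(\hat G_{12}-\hat X_{12})/\eta$. □

## 3. The degree argument

In this section we fix a scheme of length $L\ge n$ that runs at some point. We show that its residual cannot be too small on a cube. The first step is algebraic.

**LEMMA 3.1.** *The set of points at which the scheme runs is a product $\mathcal B\times\mathcal D$, with $\mathcal B\subseteq\mathbb C^\nu$ open. There is a rational map $\Phi:\mathcal B\to\mathbb C^{\nu+L+1}$, holomorphic on $\mathcal B$, such that the space*

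$$\mathcal F=\{F\circ\Phi:\ F\text{ is a polynomial of degree at most }L+2\}$$

*and the map $\Phi$ have the following properties:*

1. *$r(\cdot,d)\in\mathcal F$ for every $d\in\mathcal D$;*
2. *the set $\{b\in\mathcal B:\|\Phi(b)\|_2\le M\}$ is compact for every $M$;*
3. *any $\nu$ functions of $\mathcal F$ have at most $(L+1)(L+2)^\nu2^L$ isolated common zeros in $\mathcal B$.*

*Proof.* All matrices computed from (2.2) are upper triangular. Their $(1,1)$ entries form a scalar computation involving only $b$, and their $(2,2)$ entries form one involving only $d$. Let $\mathcal B$ and $\mathcal D$ be the open sets on which these two computations run.

Denote the $(1,1)$ entries of $\hat X_j,\hat U_j,\hat Y_j,\hat V_j$ by $\alpha_j,u_j,y_j,v_j$. The last three are affine functions of $b,\alpha_1,\dots,\alpha_{j-1}$. Put

$$\Phi(b)=(b,\alpha_1,\dots,\alpha_L,\xi),\qquad \xi=1/(y_1\cdots y_L).$$

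The image of $\Phi$ is exactly the solution set of

$$\alpha_jy_j=u_jv_j\quad(1\le j\le L),\qquad \xi\, y_1\cdots y_L=1. \tag{3.1}$$

This set is closed, and projection onto $b$ inverts $\Phi$. This proves part 2. Part 3 follows from Bézout's inequality (A1), applied to (3.1) and $\nu$ further equations of degree at most $L+2$.

For part 1, put $\lambda_j=u_j/y_j$ and $\lambda_j'=(\hat V_j)_{22}/(\hat Y_j)_{22}$. Then

$$(\hat X_j)_{12}=\lambda_j(\hat V_j)_{12}-\lambda_j\lambda_j'(\hat Y_j)_{12}+\lambda_j'(\hat U_j)_{12}.$$

The $(1,2)$ entries of the inputs are constants, and $\lambda_j'$ depends only on $d$. By induction, for fixed $d$, the entry $\hat X_{12}$ is a linear combination of the functions

$$\prod_{j\in T}\lambda_j=\xi\prod_{j\in T}u_j\prod_{j\notin T}y_j,\qquad T\subseteq\{1,\dots,L\}.$$

Each is a polynomial of degree at most $L+1$ in $\Phi$. Since $p_b(d)$ is affine in $b$, part 1 follows from (2.4). □

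Next we turn accuracy into a lower bound on the number of zeros in part 3. We do so by comparing Monge–Ampère measures, in the spirit of the capacity estimates of Alexander and Taylor [1].

**THEOREM 3.2.** *Suppose that the scheme runs, with $|r|<\delta$, at every point of a closed axis-parallel cube of side $2h$ contained in $\mathcal Q$. Then*

$$\log(1/\delta)\le CL^2\log(1/h)\,2^{L/\nu}.$$

*Proof.* Vector norms in this proof are Euclidean. Let $(b^0,d^0)$ be the center of the cube. We have $h\le1/48$, $\|b^0\|\le1$ and $|d^0|\le1/24$. The cube contains the product of the ball $\|b-b^0\|\le h$ and the disk $\mathbb D=\{d:|d-d^0|\le h\}$. In particular, $\mathbb D\subseteq\mathcal D$.

*Step 1: a change of variables.* Put $p^0=p_{b^0}(d^0)$, so that $7/8\le|p^0|\le9/8$. For $x\in\mathbb C^\nu$ let

$$\chi(x)=1+\sum_{j=1}^\nu x_j(d^0)^j,\qquad b(x)=b^0+\frac{p^0x}{\chi(x)},$$

and let $\Omega=\{x:\chi(x)\ne0,\ b(x)\in\mathcal B\}$. Substitution gives

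$$p_{b(x)}(d^0)=\frac{p^0}{\chi(x)},\qquad x=\frac{b(x)-b^0}{p_{b(x)}(d^0)}. \tag{3.2}$$

Thus $x\mapsto b(x)$ maps $\Omega$ biholomorphically onto an open subset of $\mathcal B$. On the ball $K=\{x:\|x\|\le h/2\}$ we have $|\chi|\ge7/8$, and hence $\|b(x)-b^0\|\le h$. Therefore $K\subset\Omega$, and

$$|r(b(x),d)|<\delta\qquad(x\in K,\ d\in\mathbb D). \tag{3.3}$$

Suppose that $b=b(x)$ and that $p_b$ has no zero in $\mathbb D$. Factoring $p_b$ gives

$$|p_b(z)|\le(1+2/h)^\nu|p_b(d^0)|\qquad\text{for }|z|=1 .$$

By Parseval's identity, $(1+\|b\|^2)^{1/2}\le(3/h)^\nu|p_b(d^0)|$. Then (3.2) gives $\|x\|\le2(3/h)^\nu$. Setting $S=3(3/h)^\nu$, we conclude that

$$x\in\Omega,\ \|x\|=S\quad\Longrightarrow\quad p_{b(x)}\text{ has a zero in }\mathbb D. \tag{3.4}$$

*Step 2: a plurisubharmonic function.* Regard the elements of $\mathcal F$ as functions of $x\in\Omega$. They are rational, so the $L^2$ norm for the uniform probability measure on $K$ is a norm on $\mathcal F$. Choose an orthonormal basis $f_1,\dots,f_J$. Counting monomials gives

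$$J\le\binom{\nu+2L+3}{L+2}\le2^{3L+2}.$$

Since $1\in\mathcal F$, the $f_i$ have no common zero. The function

$$\varphi=\tfrac12\log\sum_{i=1}^J|f_i|^2$$

is therefore smooth and plurisubharmonic on $\Omega$. By the Cauchy–Schwarz inequality,

$$|f(x)|\le\exp(\varphi(x))\,\|f\|_{L^2(K)}\qquad(f\in\mathcal F). \tag{3.5}$$

We need three properties of $\varphi$.

(i) The mean of $\exp(2\varphi)$ over $K$ is $J$. Hence $\varphi\le\varphi_0:=\frac12\log(2J)$ on a set $K'\subseteq K$ having at least half the volume of $K$.

(ii) If $x\in\Omega$ and $\|x\|=S$, then $\varphi(x)\ge\log(1/\delta)$. To see this, choose by (3.4) a zero $d\in\mathbb D$ of $p_{b(x)}$. The function $r(b(\cdot),d)$ belongs to $\mathcal F$ by Lemma 3.1. Its norm is at most $\delta$ by (3.3), and its value at $x$ is $1$ by (2.4). Now apply (3.5).

(iii) For every $M$, the set $\{x\in\Omega:\|x\|\le S,\ \varphi(x)\le M\}$ is compact. Indeed, the coordinates of $\Phi$ belong to $\mathcal F$, so they are bounded on this set by (3.5). By Lemma 3.1, $b(x)$ stays in a compact subset of $\mathcal B$. By (3.2), $\chi(x)$ stays away from zero. Every limit point of the set thus lies in $\Omega$, and hence in the set.

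*Step 3: comparison.* Put

$$T=\tfrac12\log(1+4S^2/h^2)\le C\nu\log(1/h),\qquad \kappa=\frac{\log(1/\delta)-\varphi_0-2}{T}.$$

Since $\varphi_0\le CL$, we may assume $\kappa>0$. Define

$$\psi(x)=\varphi_0+1+\frac\kappa2\log\bigl(1+4\|x\|^2/h^2\bigr),$$

and work in the open set $\Omega'=\Omega\cap\{\|x\|<S\}$. There $\psi\le\log(1/\delta)-1$. By (ii) and (iii), the set $\{x\in\Omega':\varphi<\psi\}$ is relatively compact in $\Omega'$. By (i), it contains $K'$.

The comparison principle (A3), the zero-counting formula (A2) and part 3 of Lemma 3.1 now give

$$\int_{K'}(dd^c\psi)^\nu\le\int_\Omega(dd^c\varphi)^\nu\le(L+1)(L+2)^\nu2^L .$$

In the variable $y=2x/h$, the measure $(dd^c\psi)^\nu$ has density $\kappa^\nu\,\nu!\,\pi^{-\nu}(1+\|y\|^2)^{-\nu-1}$. The set $K$ becomes the unit ball, whose volume is $\pi^\nu/\nu!$. The integral on the left is therefore at least $\kappa^\nu2^{-\nu-2}$. Consequently

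$$\kappa\le2(L+2)\bigl(4(L+1)\bigr)^{1/\nu}2^{L/\nu}\le CL^{1+1/\nu}2^{L/\nu}.$$

The function $t\mapsto tL^{1/t}$ is convex on $[1,L]$ and is at most $3L/2$ at both endpoints. Thus $\nu L^{1/\nu}\le3L/2$. The theorem follows from $\log(1/\delta)=\kappa T+\varphi_0+2$. □

## 4. Reduction to finitely many test points

A chain of the form (2.5) contains only finitely many test equations. We show that $O(L^3)$ of them suffice to force every scheme to be accurate on some cube.

Fix $L\ge n$. For a scheme $\theta$ of length $L$ and $\delta>0$, let

$$\mathcal S(\theta,\delta)=\{\zeta\in\mathcal Q:\ \theta\text{ runs at }\zeta\text{ and }|r(\zeta)|<\delta\}.$$

We identify complex variables with pairs of real ones.

**LEMMA 4.1.** *There is a real polynomial $F(\theta,\delta,\zeta)$ of degree at most $\Delta=6\cdot3^L$ such that $\mathcal S(\theta,\delta)=\{\zeta\in\mathcal Q:F(\theta,\delta,\zeta)>0\}$.*

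*Proof.* We represent the inputs and the first $j$ results by polynomial matrices in $(\theta,\zeta)$ over a common scalar denominator $D_j$, starting with $D_0=1$. If the next operands have numerators $N_U,N_Y,N_V$, then the next result is

$$\frac{N_U\operatorname{adj}(N_Y)N_V}{D_{j+1}},\qquad D_{j+1}=D_j\det N_Y .$$

The earlier numerators are multiplied by $\det N_Y$. The scheme runs if and only if $D_L\ne0$.

All degrees at stage $j$ are at most $\gamma_j$, where $\gamma_0=1$ and $\gamma_{j+1}=3(\gamma_j+1)$. Thus $\gamma_L=(5\cdot3^L-3)/2$. By (2.4), $r=N_r/D_L$ with $\deg N_r\le\gamma_L+n+1$. Take $F=\delta^2|D_L|^2-|N_r|^2$. □

Put $s=2n$ and $q=2\cdot8^s\Delta$. Divide $\mathcal Q$ into $q^s$ equal closed cubes, which we call *cells*.

**LEMMA 4.2.** *If $\mathcal S(\theta,\delta)$ meets more than half of the cells, then $\log(1/\delta)\le C\Lambda(L)$.*

*Proof.* Let $Z\subset\mathbb R^s$ be the zero set of the nonzero polynomial $F(\theta,\delta,\cdot)$. For each cell that meets $Z$, select a face of least dimension that meets $Z$. The cell itself counts as a face.

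By (A4), at most $\Delta(q+1)^{s-1}$ vertices are selected. A selected face of dimension $j\ge1$ has no point of $Z$ on its relative boundary. Its relative interior therefore contains a connected component of the intersection of $Z$ with its affine hull. There are $\binom sj(q+1)^{s-j}$ possible affine hulls, and by (A4) each has at most $(2\Delta)^j$ such components. Since $q\ge2\Delta$, the number of selected faces is at most

$$\Delta(q+1)^{s-1}+\sum_{j=1}^s\binom sj(q+1)^{s-j}(2\Delta)^j\le4^s\Delta q^{s-1}.$$

Each face belongs to at most $2^s$ cells. Hence at most $8^s\Delta q^{s-1}=q^s/2$ cells meet $Z$.

Some cell therefore meets $\mathcal S(\theta,\delta)$ and misses $Z$. The polynomial is positive on the whole of this cell. Apply Theorem 3.2 with $h=\eta/(2q)$, noting that $\log(1/h)\le C(L+\log(1/a))$. □

The next lemma uses the method of Goldberg and Jerrum [11] for bounding the Vapnik–Chervonenkis (VC) dimension.

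**LEMMA 4.3.** *There are $N\le CL^3$ centers of cells such that every set $\mathcal S(\theta,\delta)$ containing them contains more than half of all the centers.*

*Proof.* The pair $(\theta,\delta)$ has $t\le2(3L+1)(L+n+2)+1\le CL^2$ real coordinates. Suppose that the sets $\mathcal S(\theta,\delta)$ cut out all subsets of $k\ge t$ centers $\zeta_1,\dots,\zeta_k$. For sufficiently small $c>0$, the polynomials $F(\cdot,\cdot,\zeta_l)-c$ then take all $2^k$ strict sign patterns. By (A5),

$$2^k\le(12\Delta k/t)^t,$$

so $k\le Ct\log\Delta\le CL^3$.

On the finite set of centers, the sets $\mathcal S(\theta,\delta)$ thus have VC dimension at most $CL^3$. The same holds for their complements. Apply (A6) to the complements. □

*Proof of Theorem 2.1.* Apply Lemma 2.3 to the points of Lemma 4.3. Let $X$ be computed with a scheme $\theta$ of length $L$, and take any $\delta>(2/\eta)\|X-G\|_\infty$. Then $\mathcal S(\theta,\delta)$ contains all the chosen points, so it meets more than half of the cells. Lemma 4.2 gives $\delta\ge\exp(-C\Lambda(L))$. The factor $\eta/2=a/16$ is absorbed by increasing $C$. □

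*Proof of Theorem 2.2.* The Borel sets

$$\mathcal S_j=\bigcap_{k\ge j}\mathcal S\bigl(\theta_k,\exp(-p^k/j)\bigr),\qquad j=1,2,\dots,$$

increase with $j$. Lemma 2.3 with $N=1$ and the convergence hypothesis show that their union is $\mathcal Q$. Fix $j$ such that $\mathcal S_j$ has more than half the volume of $\mathcal Q$. It then meets more than half of the cells in each of the subdivisions above. With $L_k=\max(n,\lceil c_0+ck\rceil)$, Lemma 4.2 gives

$$p^k/j\le C\Lambda(L_k)\qquad(k\ge j).$$

Taking $k$th roots and letting $k\to\infty$ yields $p\le2^{c/\nu}$. □

## 5. An algorithm with 4n − 2 products per step

To see how sharp these bounds are, we need an algorithm with an explicit operation count and an error bound that is uniform in $m$. We use repeated squaring modulo a polynomial. This is a classical way of accelerating Bernoulli's method; see [8] for scalar root finding and [9] for the block Bernoulli method. The reduction modulo the polynomial follows Montgomery's idea [17]. We make no claim about numerical stability.

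In this section the $A_i$ are any nonnegative matrices such that

$$A(\tau)\boldsymbol v\le\mu\boldsymbol v\qquad\text{for some }0<\mu<\tau\text{ and }\boldsymbol v>0. \tag{5.1}$$

Every positive recurrent M/G/1 type chain satisfies (5.1) for $\tau$ slightly larger than $1$, because the Perron root of $A(z)$ has value $1$ and derivative less than $1$ at $z=1$. We use the operator norm induced by $\max_i|x_i|/v_i$. With $P(z)=zI-A(z)$, condition (5.1) gives

$$\|P(z)^{-1}\|\le\frac1{|z|-\mu}\qquad(\mu<|z|\le\tau). \tag{5.2}$$

Put $\mu_j=\mu+j(\tau-\mu)/4$. Choose $2n-1$ distinct nodes $s_1,\dots,s_{n-1},t_1,\dots,t_n$ in $[\mu_2,\mu_3]$, with $t_1=\mu_2$ and $t_2=\mu_3$. Define

$$\varpi(z)=\prod_{i=1}^{n-1}(z-s_i),\qquad w(z)=\frac{\tau^2-s_1z}{\tau(z-s_1)} .$$

Then $|w|=1$ on $|z|=\tau$, and $|1/w|<1$ inside this circle.

**ALGORITHM 5.1.**

INPUT: The blocks $A_i$, the numbers $\mu,\tau$, and a number of steps $k$.

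OUTPUT: An approximation $G_k$ of $G$.

COMPUTATION:

1. Set $B_0(z)=\varpi(z)w(z)I$, a matrix polynomial of degree $n-1$.
2. For $j=0,\dots,k-1$, determine by interpolation the polynomials $Q_j$, of degree at most $n-2$, and $B_{j+1}$, of degree at most $n-1$, from
$$Q_j(s_i)=P(s_i)^{-1}B_j(s_i)^2\qquad(1\le i\le n-1),$$
$$B_{j+1}(t_i)=\bigl(B_j(t_i)^2-P(t_i)Q_j(t_i)\bigr)/\varpi(t_i)\qquad(1\le i\le n).$$
3. Compute $T_i=P(t_i)^{-1}B_k(t_i)$ for $i=1,2$, and return
$$G_k=(t_1T_1-t_2T_2)(T_1-T_2)^{-1}.$$

Evaluation and interpolation at scalar nodes are linear combinations of blocks. The cost is therefore at most $(4n-2)k+3$. If the matrices $P(s_i)^{-1}$ are stored, each step consists of $4n-2$ ordinary products.

**THEOREM 5.2.** *Assume (5.1). There are $c\ge1$ and $0<\beta<1$, depending only on $\mu$ and $\tau$, with the following property. Whenever $c^n\beta^{2^k}\le1$, the matrix $G_k$ is defined and*

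$$\|G_k-G\|\le c^n\beta^{2^k}.$$

*Proof.* Induction in (2.3) shows that the increasing iterates satisfy $G^{(j)}\boldsymbol v\le\mu\boldsymbol v$. Hence $G$ exists and $\|G\|\le\mu$. Equation (1.1) gives the usual factorization

$$P(z)=(I-\Gamma(z))(zI-G),\qquad \Gamma(z)=\sum_{0\le j<i\le n}z^jA_iG^{i-1-j}.$$

The vector $\boldsymbol v'=(\tau I-G)\boldsymbol v$ is positive, and $(I-\Gamma(\tau))\boldsymbol v'=P(\tau)\boldsymbol v>0$. Thus $\Gamma(\tau)$ has spectral radius less than one. Since $\Gamma$ has nonnegative coefficients, $I-\Gamma(z)$ is nonsingular for $|z|\le\tau$.

If $g$ is a scalar function holomorphic near $|z|\le\mu_1$, it follows that $(g(z)I-g(G))P(z)^{-1}$ is holomorphic there. Therefore

$$\frac1{2\pi\mathrm i}\oint_{|z|=\mu_1}g(z)P(z)^{-1}dz=g(G)H,\qquad H=\frac1{2\pi\mathrm i}\oint_{|z|=\mu_1}P(z)^{-1}dz. \tag{5.3}$$

Moving the last contour to $|z|=\tau$ gives $\|H\|\le\tau/(\tau-\mu)$.

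The matrix $H$ is the constant coefficient of $\sum_{j\ge0}(A(z)/z)^j$. It is thus the sum of all products $A_{i_1}\cdots A_{i_j}$ with $\sum_l(i_l-1)=0$, including the empty product. Split each nonempty product at the first return of its partial sums to zero. This gives $H=I+H_1H$ with $0\le H_1\le H$. Hence $H$ is nonsingular, and

$$\|H^{-1}\|=\|I-H_1\|\le1+\tau/(\tau-\mu). \tag{5.4}$$

We now analyze the iteration. The polynomial $B_j^2-PQ_j$ has degree at most $2n-2$ and vanishes at the $s_i$. So $B_{j+1}=(B_j^2-PQ_j)/\varpi$ identically. Put $f_j=\varpi w^{2^j}$. Since $f_j$ is scalar, induction gives

$$B_j=f_jI-PN_j,\qquad N_0=0,\qquad N_{j+1}=\frac{f_jN_j+N_jB_j+Q_j}{\varpi}.$$

Each $N_j$ is rational, has poles only at the $s_i$, and is $O(1/z)$ at infinity.

Apply Cauchy's formula to $P^{-1}B_k=f_kP^{-1}-N_k$, which is holomorphic on the annulus $\mu_1\le|z|\le\tau$. The term $N_k(z)/(z-t_i)$ has zero integral over the inner circle, because it is holomorphic inside. It has zero integral over the outer circle, because it is holomorphic outside and is $O(z^{-2})$. By (5.3),

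$$T_i=(t_iI-G)^{-1}M+E_i,\qquad M=f_k(G)H,\qquad E_i=\frac1{2\pi\mathrm i}\oint_{|z|=\tau}\frac{f_k(z)P(z)^{-1}}{z-t_i}\,dz .$$

Let $\beta<1$ be the maximum of $|1/w(z)|$ over $|z|=\mu_1$ and $s_1\in[\mu_2,\mu_3]$. On $|z|=\tau$ we have $|f_k|\le(2\tau)^{n-1}$. The function $1/f_k$ is holomorphic near $|z|\le\mu_1$, and its modulus on that disk is at most $(4/(\tau-\mu))^{n-1}\beta^{2^k}$. Cauchy's formula for $f_k(G)^{-1}$, together with (5.2) and (5.4), yields

$$\|E_iM^{-1}\|\le c_1^n\beta^{2^k},\qquad c_1=c_1(\mu,\tau).$$

Finally, put $D=(t_2-t_1)(t_1I-G)^{-1}(t_2I-G)^{-1}$, so that $\|D^{-1}\|\le16\tau^2/(\tau-\mu)$. We have

$$T_1-T_2=\bigl(D+(E_1-E_2)M^{-1}\bigr)M,$$

$$t_1T_1-t_2T_2-G(T_1-T_2)=(t_1I-G)E_1-(t_2I-G)E_2 .$$

If $c$ is large enough and $c^n\beta^{2^k}\le1$, then $D+(E_1-E_2)M^{-1}$ has an inverse of norm at most $2\|D^{-1}\|$. Multiplying the second identity on the right by $(T_1-T_2)^{-1}$ gives the stated estimate. □

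Now fix $1<\mu<\tau$. Let $\mathcal M_n$ be the class of all M/G/1 type equations (1.1), of any block size, with $\|A(\tau)\|_\infty\le\mu$. By convexity of the row sums of $A(z)$, these chains are positive recurrent, and $\det P(z)$ has no zero in $1<|z|\le\tau$. Let $L_n(\epsilon)$ be the least $L$ such that, for every member of $\mathcal M_n$, some $X$ of cost at most $L$ satisfies $\|X-G\|_\infty\le\epsilon$.

**COROLLARY 5.3.** *Let $n\ge2$, $0<\epsilon\le2^{-n}$ and $\ell=\log_2\log_2(1/\epsilon)$. There is a constant $c$, depending only on $\mu$ and $\tau$, such that*

$$(n-1)\bigl(\ell-3\log_2(n\ell)-c\bigr)\le L_n(\epsilon)\le(4n-2)(\ell+c).$$

*In particular, $L_n(\epsilon)=\Theta(n\ell)$ uniformly in the range $\log(1/\epsilon)\ge c'n^4$, for a suitable $c'=c'(\mu,\tau)$.*

*Proof.* The upper bound follows from Theorem 5.2 with $\boldsymbol v=\boldsymbol e$, because $n\le2^\ell$.

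For the lower bound, take $a_i=\min(\mu-1,\frac12)\,\tau^{-i}/n$ for $i\ge1$, and $a_0=1-\sum_{i\ge1}a_i$. Admissible blocks then belong to $\mathcal M_n$, and $\log(1/a)=O(n)$. We may assume $L_n(\epsilon)\le n\ell$. Put $L=\max(n,L_n(\epsilon))$, so that $L\le n\ell$. Theorem 2.1 gives

$$2^\ell\le c_2(n\ell)^3\,2^{L/(n-1)},\qquad c_2=c_2(\mu,\tau).$$

Take logarithms and use $L\le L_n(\epsilon)+2(n-1)$.

For the last assertion, choose $c'$ so large that $3\log_2n\le3\ell/4$ and $3\log_2\ell+c\le\ell/8$ in the stated range. □

## 6. Bounds for R

For admissible blocks, the G/M/1 type chain is positive recurrent when $\sum_i ia_i>1$.

**THEOREM 6.1.** *Theorems 2.1 and 2.2 hold with $R$ in place of $G$ if the assumption $\sum_i ia_i<1$ is replaced by $\sum_i ia_i>1$.*

*Proof.* Use $\hat A_i^{\mathrm T}$ in place of $\hat A_i$ in (2.5). The matrix $R$ is the limit of the iteration $R^{(k+1)}=\sum_i(R^{(k)})^iA_i$ started at zero [18]. Hence $WR=\hat G^{\mathrm T}W$.

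For a computed matrix $X$ we have $WX=\hat X^{\mathrm T}W$, where $\hat X$ is the output on (2.2) of the scheme obtained by exchanging $U_j$ and $V_j$ in every operation. Comparing the $(2,1)$ entries proves Lemma 2.3 for $R$ and this exchanged scheme. The arguments of Sections 3 and 4 do not use the sign of the drift. □

The upper bound of Theorem 5.2 also carries over. For a positive recurrent G/M/1 type chain, the matrices $A_i^{\mathrm T}$ satisfy (5.1) with $\tau$ slightly smaller than $1$. Algorithm 5.1 with all products reversed therefore converges quadratically to $R$, at $4n-2$ block operations per step.

## 7. Shifts of higher rank

Our model contains every shift matrix $\boldsymbol e\boldsymbol u^{\mathrm T}$ used in [14]. One could try to do better by shifting several eigenvalues, using left as well as right eigenvectors. No information of bounded rank removes the lower bound, provided that the block size may be larger.

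**THEOREM 7.1.** *Let $L\ge n\ge2$, $\sum_i ia_i<1$, and let $\varrho\ge1$ be an integer. There are admissible blocks of size $m\le C\varrho\,4^LL^3$ for which the conclusion of Theorem 2.1 holds even if $\mathcal V_0$ is enlarged by arbitrary matrices whose ranks add up to at most $\varrho$. These matrices may depend on the blocks.*

*Proof.* In (2.5), repeat each point of Lemma 4.3 exactly $M=4^L\varrho+1$ times. Fix one of the points, and stack the corresponding $M$ matrices $W$ into a $2M\times m$ matrix $\mathbf W$ with orthonormal rows. The additional matrices are not recorded in the scheme.

For an operand or result $Y$ of the computation, with counterpart $\hat Y$ in the run on (2.2), write

$$\tilde Y=I_M\otimes\hat Y,\qquad \partial Y=\mathbf WY-\tilde Y\mathbf W .$$

We claim that the first $j$ operations of the scheme run, and that $\operatorname{rank}\partial Y\le4^j\varrho$ for every linear combination $Y$ available after them. This is clear for $j=0$.

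Assume the claim for some $j<L$, and let the next operation be $UY^{-1}V$. Since $\mathbf WY$ has rank $2M$,

$$M\operatorname{rank}\hat Y\ge2M-4^j\varrho>M .$$

Thus $\hat Y$ is nonsingular. Moreover,

$$\partial(UY^{-1}V)=(\partial U)Y^{-1}V-\tilde U\tilde Y^{-1}(\partial Y)Y^{-1}V+\tilde U\tilde Y^{-1}\partial V$$

has rank at most $3\cdot4^j\varrho$. Adding an earlier linear combination gives rank at most $4^{j+1}\varrho$. This proves the claim.

For the output $X$, the matrix $\mathbf W(X-G)\mathbf W^*$ therefore differs from $I_M\otimes(\hat X-\hat G)$ by a matrix of rank less than $M$. Let $\mathbf W_1$ and $\mathbf W_2$ consist of the odd and the even rows of $\mathbf W$. Then $\hat X_{12}-\hat G_{12}$ is an eigenvalue of the $M\times M$ matrix $\mathbf W_1(X-G)\mathbf W_2^*$. Since $\|\mathbf W_1\|_\infty=\sqrt3$ and $\|\mathbf W_2^*\|_\infty=1/\sqrt3$, we obtain

$$|\hat X_{12}-\hat G_{12}|\le\|X-G\|_\infty .$$

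The conclusion of Lemma 2.3 thus holds, and the proof of Theorem 2.1 applies unchanged. □

## Appendix A. Results from geometry and combinatorics

For a smooth real function $\varphi$ on an open subset of $\mathbb C^\nu$, we normalize the Monge–Ampère measure by

$$(dd^c\varphi)^\nu=\nu!\,(2/\pi)^\nu\det\Bigl(\frac{\partial^2\varphi}{\partial x_i\,\partial\bar x_j}\Bigr)\,dV ,$$

where $dV$ is Lebesgue measure. The function is plurisubharmonic if this complex Hessian is positive semidefinite. For $\varphi=\frac12\log(1+\|x\|_2^2)$ the density is $\nu!\,\pi^{-\nu}(1+\|x\|_2^2)^{-\nu-1}$.

**(A1) Bézout's inequality** [7, Chapter 8]. A system of complex polynomial equations of degrees at most $d_1,\dots,d_k$, where all $d_i\ge1$, has at most $d_1\cdots d_k$ isolated solutions.

**(A2) Counting zeros** [10, Section 8]. Let $f_1,\dots,f_J$ be holomorphic on an open set $\Omega\subseteq\mathbb C^\nu$, with no common zero, and put $\varphi=\frac12\log\sum|f_i|^2$. Form $\nu$ linear combinations of the $f_i$ with independent standard complex Gaussian coefficients. The expected number of their nondegenerate common zeros in $\Omega$ is $\int_\Omega(dd^c\varphi)^\nu$.

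**(A3) Comparison principle** [3]. If $\varphi,\psi$ are smooth and plurisubharmonic on an open set, and $\{\varphi<\psi\}$ is relatively compact in that set, then

$$\int_{\{\varphi<\psi\}}(dd^c\psi)^\nu\le\int_{\{\varphi<\psi\}}(dd^c\varphi)^\nu .$$

**(A4) Real zero sets.** The zero set in $\mathbb R^j$ of a polynomial of degree at most $\Delta\ge1$ has at most $\Delta(2\Delta-1)^{j-1}$ connected components [16]. If the polynomial is nonzero, it vanishes at no more than $\Delta k^{j-1}$ points of a product of $j$ sets of size $k$. The latter is the Schwartz–Zippel lemma.

**(A5) Warren's theorem** [27]. If $k\ge t$, then $k$ real polynomials of degree at most $\Delta$ in $t$ variables take at most $(12\Delta k/t)^t$ sign patterns in $\{-,+\}^k$.

**(A6) Small nets** [12, 6]. If a family of subsets of a finite nonempty set has VC dimension at most $k\ge1$, there is a set of at most $Ck$ points that meets every member containing at least half of all the points.
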